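# From the Ramsey Test and the Sure Thing Principle to Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional neighbourhood semantics records only whether an agent would bet on one proposition, at even odds, given another. We show that under three further assumptions these bets determine a numerical probability. The first is the Sure Thing Principle, for both belief and lack of belief. The second is the Ramsey test for a selection-function conditional that is defined on all her propositions. The third is that there is one finite question on which she bets against every disjunction of six answers. Then exactly one finitely additive probability accounts for all her bets of non-zero expected value. It satisfies Stalnaker's Thesis: a conditional with a non-null antecedent has the corresponding conditional probability. No transitivity, continuity or divisibility is assumed.

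A stronger Ramsey test and two further axioms give an exact representation in an ordered field. This yields a finite Hilbert calculus that is sound, complete and decidable for real-valued multi-agent models of Stalnaker's Thesis. Its conditional-free theorems are exactly the validities of epistemic weight models.

## 1 Introduction

This paper asks what must be added to the core logic of belief as willingness to bet in order to arrive at probability.

Van Eijck and Li [6] isolate that core in their calculus CN. They show that CN does not prove the Sure Thing Principle, and they regain completeness for weight models by adding an infinite scheme of cancellation axioms. Such a scheme says little about why an agent should be probabilistic, since it restates the solvability of a system of linear inequalities. The classical alternative is Savage's [15]: assume a transitive likelihood order, and assume that the agent can divide her possibilities as finely as she likes.

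Among their suggestions for future work, van Eijck and Li mention Stalnaker's selection functions [18]. We show that a selection function, used inside a knowledge cell, can do the work of both of Savage's assumptions.

Suppose Alice considers a lottery with thirteen tickets. For any six tickets, she would bet against the winner being among them. She has no numbers in mind, and we do not assume that her comparisons are transitive. But she understands conditionals, including nested ones, and she follows two rules.

**Sure Thing.** If she would not bet against a proposition in either of two exclusive cases, she would not bet against it given that one of them obtains. If moreover she would bet on it in one of the cases, she would bet on it given that one of them obtains.

**Ramsey Test.** She would bet on "if $A$ then $C$" exactly when she would bet on $C$ given $A$.

Our first theorem says that Alice then has a unique subjective probability $P$ on all her propositions, whether or not they concern the lottery. Given $A$ with $P(A)>0$, she bets on $C$ if $P(C\mid A)>\frac12$, and against $C$ if $P(C\mid A)<\frac12$. Moreover,

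$$P(\text{if }A\text{ then }C)=P(C\mid A).$$

This equation is *Stalnaker's Thesis* [19]. The Ramsey test asks only that its two sides fall on the same side of one half, and it asks this before any probability is available. The reason it suffices is that conditionals turn a lottery in which no six answers carry the bet into one in which no seven do, and so on without end.

Section 2 introduces the semantics. Section 3 proves the representation theorem and derives two impossibility results. Section 4 strengthens the assumptions to obtain an exact representation and a finite complete calculus; its proofs are in the appendices. Section 5 discusses earlier work and concludes.

## 2 Conditional Neighbourhoods with Selection Functions

Until Section 4 we consider one knowledge cell $\Omega\neq\emptyset$ of one agent. Her propositions form a field $\mathcal A$ of subsets of $\Omega$. All sets below belong to $\mathcal A$, and $\bar X$ is the complement of $X$. Partitions are finite, and their members are called *blocks*.

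A neighbourhood function assigns to each $A$ a family $N(A)$ of subsets of $A$. We say that $C$ is *believed given* $A$ if $A\cap C\in N(A)$, and *disbelieved given* $A$ if $A\setminus C\in N(A)$. When $A=\Omega$ we omit "given $A$".

We identify sets with their indicator functions, so a disjoint union can be written $X+Y$. A *bet* is a function $x=X-Y$ with $X,Y$ disjoint, and its *support* is $X+Y$. We write:

- $x\succ0$ if $X\in N(X+Y)$, and $x\prec0$ if $-x\succ0$;
- $x\approx0$ if neither holds, in which case $x$ is *tied*;
- $x\succeq 0$ if not $x\prec0$.

Whenever $x-y$ is a bet, $x\succ y$ means $x-y\succ0$, and likewise for the other symbols. For sets this is the likelihood comparison of [6].

**Definition 1.** A *belief space* is a tuple $(\Omega,\mathcal A,N,f)$ with the following properties.

- **(d)** No bet has both $x\succ0$ and $x\prec0$.
- **(n)** If $X\ne\emptyset$ then $X\succ0$.
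- **(st)** If $x\succeq0$ and $y\succeq0$ have disjoint supports, then $x+y\succeq0$. If also $x\succ0$, then $x+y\succ0$.
- **(f)** For $A\neq\emptyset$ and $w\in\Omega$ we have $f(A,w)\in A$, and $f(A,w)=w$ if $w\in A$. For every $C$, the *conditional* $A\rhd C=\{w\mid f(A,w)\in C\}$ belongs to $\mathcal A$.

It is a *Ramsey space* if it also satisfies:

- **(r)** For $A\ne\emptyset$, $C$ is believed given $A$ iff $A\rhd C$ is believed.

By (d) every bet has a well-defined *sign*. Condition (st) is Savage's two-sided principle, under arbitrary suppositions; it is stronger than the single Sure Thing formula displayed in [6]. The map $C\mapsto A\rhd C$ is a Boolean homomorphism, so (r) also holds with "disbelieved" in place of "believed".

**Example 2** (after van Fraassen [7]). Let $\Omega=[0,1)$, and let $\mathcal A$ consist of the finite unions of intervals $[s,t)$. Let $P$ be Lebesgue measure, and put $x\succ0$ iff $P(x)>0$, where $P(x)$ is the expected value of $x$. For $A\neq\emptyset,\Omega$, let $f(A,\cdot)$ map $\bar A$ onto $A$ by the increasing bijection that multiplies measure by a constant. Then $P(A\rhd C)=P(C\mid A)$, and we have a Ramsey space.

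The following facts replace transitivity.

**Lemma 3.** *In every belief space:*

**(a)** *If $x\le y$ pointwise, then $x\succeq0$ implies $y\succeq0$, and $x\succ0$ implies $y\succ0$.*

**(b)** *If $V$ is disbelieved and $U$ is not, then $U\succ V$.*

**(c)** *Let the bets $p,q,r,y$ have pairwise disjoint supports. If $p\succeq q\succeq r$ and $y+r\succeq0$, then $y+p\succeq0$.*

**(d)** *If $X_0\succeq X_1\succeq\dots\succeq X_m$ are pairwise disjoint and $m$ is odd, then $X_0\succeq X_m$.*

**(e)** *The blocks of a partition can be sorted so that each is $\succeq$ the next. In a sorted list, the union of $2t$ consecutive blocks is $\succeq$ the union of any $t$ or fewer later blocks.*

*Proof.* (a) We reach $y$ from $x$ by deleting a set from the negative part and then adding a set to the positive part. Adding is covered by (n) and (st). If $x'$ results from deleting $Z$, then $x=x'-Z$. So $x'\prec0$ implies $x\prec0$, and $x'\preceq0$ implies $x\preceq0$.

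(b) Put $z=U-V$ and $y=(U\cap V)-(\bar U\cap\bar V)$. Then $y+z\succeq0$ and $y-z\prec0$. Suppose $z\preceq0$. By (st), $y\succeq0$ contradicts the second inequality, and $y\prec0$ contradicts the first.

(c) By (st), $(y+r)+(p-q)\succeq0$. If $y+p\prec0$, then (st) also gives $(-y-p)+(q-r)\succ0$. These two bets are each other's negatives, a contradiction.

(d) Use induction on $m$, applying (c) to $p=X_0$, $q=X_1$, $r=X_2$ and $y=-X_m$.

(e) Insert the blocks one at a time. Put each before the first listed block that it is $\succeq$, or at the end if there is none. A later block is at odd distance from $t$ of the $2t$ consecutive ones. So the later blocks can be matched with distinct consecutive ones by (d), and we finish by (st) and (a). ∎

## 3 From One Lottery to a Probability Measure

**Definition 4.** A *$k$-lottery* is a partition in which every union of at most $k$ blocks is disbelieved.

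A probability is *fine* if there are partitions into blocks of arbitrarily small probability.

**Theorem 5.** *In a Ramsey space with a $6$-lottery there is exactly one finitely additive probability $P$ on $\mathcal A$ such that, for all $A$ and $C$,*

$$P(A\cap C)>P(A\setminus C)\ \Longrightarrow\ C\text{ is believed given }A\ \Longrightarrow\ P(A\cap C)\ge P(A\setminus C).\tag{1}$$

*This probability is fine, and $P(A\rhd C)=P(C\mid A)$ whenever $P(A)>0$.*

We first use conditionals to improve the lottery, and then to split its heaviest blocks. After that we measure propositions by counting pieces of nearly equal size.

### Improving a Lottery

**Lemma 6.** *Let $k\ge6$. A Ramsey space with a $k$-lottery has a $(k+1)$-lottery.*

*Proof.* Let $\Pi$ be a $k$-lottery; "block" will mean a block of $\Pi$. Let $\Pi'$ be the partition generated by $\Pi$ and all sets $A\rhd C$, where $A\ne\emptyset$ and $C$ are unions of blocks.

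Suppose that some union $U$ of at most $k+1$ members of $\Pi'$ is not disbelieved. By Lemma 3(a), $U$ is not covered by $k$ blocks. So $U=u_0+\dots+u_k$, where the $u_i\in\Pi'$ lie in distinct blocks $c_i$. Call these blocks *special*, and put

$$\ell_i=c_i\setminus u_i,\qquad A=\Omega\setminus(c_0+c_1+c_2+c_3).$$

*Claim 1. A union $X\subseteq A$ of at most $k-2$ blocks is disbelieved given $A$.*

By symmetry suppose $c_0+c_1\succeq c_2+c_3$. Since $X+c_0+c_1$ is disbelieved,

$$(X-(A\setminus X))+(c_0+c_1-c_2-c_3)\prec0 .$$

By (st), the first summand is $\prec0$.

*Claim 2. Put $p=u_0+u_1-\ell_2-\ell_3$ and $q=u_2+u_3-\ell_0-\ell_1$. Then $p\succ c$ and $q\succ c$ for every non-special block $c$.*

The set $V=c+c_2+\dots+c_k$ has $k$ blocks, so it is disbelieved. Lemma 3(b) gives $U-V\succ0$, and $U-V\le p-c$. The argument for $q$ is symmetric.

The sets $A\rhd t$, for blocks $t\subseteq A$, partition $\Omega$ and are unions of members of $\Pi'$. Hence there is a union $T\subseteq A$ of at most four blocks with

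$$u_0+u_1+u_2+u_3\subseteq A\rhd T .$$

By Claim 1, $T$ is disbelieved given $A$. The union of $T$ with all non-special blocks is believed given $A$, because its complement in $A$ has at most $k-3$ blocks. Add the non-special blocks to $T$ one at a time. We find a set $X$ with $T\subseteq X\subseteq A$ and a non-special block $c$ such that $X+c$ is believed given $A$ and $X$ is not.

Put $y=X-(A\setminus(X+c))$, so that $y+c\succ0$. The supports of $y,c,p,q$ are pairwise disjoint. By symmetry suppose $q\succeq p$. Then $q\succeq p\succ c$, and Lemma 3(c) gives $y+q\succeq0$. By (st),

$$(y+q)+(p-c)\succ0 .$$

This says that $X+u_0+u_1+u_2+u_3$ is believed. That set is contained in $A\rhd X$. By Lemma 3(a) and (r), $X$ is believed given $A$, a contradiction. So $\Pi'$ is a $(k+1)$-lottery. ∎

A $k$-lottery with large $k$ may still contain a heavy block, such as one of probability $\frac13$. The next lemma removes such blocks.

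**Lemma 7.** *Suppose a Ramsey space has $k$-lotteries for all $k$. Then for every $m$ there are a partition and pairwise disjoint non-empty unions of blocks $R_1,\dots,R_m$ such that $R_i\succ u$ for every block $u\not\subseteq R_i$.*

*Proof.* Sort the blocks of a $(9m+4)$-lottery. There are more than $9m+4$ of them, since $\Omega$ is not disbelieved. Let $Z_1,\dots,Z_m$ be the unions of the first $m$ groups of eight blocks, and $Z_0$ the union of the next four. Put $Z=Z_0+\dots+Z_m$ and $A=\bar Z$.

Choose successively disjoint unions of blocks $S_1,\dots,S_m\subseteq A$, each minimal subject to $S_i\succ Z_i$. To see that this is possible, suppose that at stage $j$ the unused part of $A$ is $\preceq Z_j$. For $i<j$ pick a block $p_i\subseteq S_i$. By minimality, $S_i\setminus p_i\preceq Z_i$. Then (st) and Lemma 3(a) give

$$A\setminus(p_1+\dots+p_{j-1})\ \preceq\ Z+p_1+\dots+p_{j-1}.$$

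The two sides are complementary, and the right side has fewer than $9m+4$ blocks. This contradicts the choice of lottery.

Fix $S=S_i$ and a block $a\subseteq A\setminus S$. We show that $A\rhd S\succ A\rhd a$.

For any further block $c\subseteq A\setminus(S+a)$, Lemma 3(e) gives $S\succ Z_i\succeq Z_0\succeq a+c$. So $S\succeq a+c$ by Lemma 3(d). Also $Z+a$ is disbelieved, so $A\setminus a\succ a$. Hence there is a maximal union of blocks $Y\subseteq A\setminus(S+a)$, possibly empty, such that $Y+a$ is disbelieved given $A$.

We claim that $Y+S$ is not disbelieved given $A$. This is clear if $Y+S=A\setminus a$. Otherwise take a block $c\subseteq A\setminus(Y+S+a)$, and put

$$y=Y-(A\setminus(Y+S+a+c)).$$

By maximality, $y+(a+c-S)\succeq0$. Since $a+c-S\preceq0$, (st) forces $y\succeq0$. Hence $y+(S-a-c)\succeq0$, which is the claim.

By (r) and Lemma 3(b), $A\rhd(Y+S)\succ A\rhd(Y+a)$. That is, $A\rhd S\succ A\rhd a$. So we take the partition into the sets $A\rhd a$, for blocks $a\subseteq A$, and put $R_i=A\rhd S_i$. ∎

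### Measuring without Transitivity

**Lemma 8.** *If a belief space satisfies the conclusion of Lemma 7, it has a fine finitely additive probability satisfying* (1).

*Proof.* Fix a partition $\mathcal Q$ with $n$ blocks, an integer $t\ge1$, and $m\ge2t$. Let $\Pi$ be the common refinement of $\mathcal Q$ and the partition of Lemma 7. By Lemma 3(a), it has the same property with the same sets $R_i$. Sort its blocks as $c_1,c_2,\dots$, and put $e=c_1+\dots+c_{2t}$.

Call a set disjoint from $e$ *large* if it is $\succeq e$, and *small* if it is $\preceq e$. Subsets of small sets are small. By Lemma 3(e), any union of at most $t$ blocks of $\Pi$ outside $e$ is small. We also have:

(∗) If $j+1$ large sets and $j$ small sets are pairwise disjoint, the union of the former is $\succ$ the union of the latter.

Indeed, take two of the large sets, with $X\succeq X'$, and a small set $S$. Then $X\succeq X'\succeq e\succeq S$, so $X\succeq S$ by Lemma 3(d). In this way we match the small sets, one after another, with distinct large sets. One non-empty large set is left over, and (st) gives (∗).

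From each block of $\mathcal Q$, with $e$ deleted, remove minimal large unions of $\Pi$-blocks until the remainder is not large. Call the removed sets *pieces*. For a union $X$ of $\mathcal Q$-blocks, let $\nu(X)$ be the number of pieces in $X$, and put $\nu=\nu(\Omega)$.

Each piece consists of a small set and one $\Pi$-block. Grouping these extra blocks $t$ at a time, we see that $X\setminus e$ is a disjoint union of at most

$$\nu(X)+\nu/t+n+1\tag{2}$$

small sets. It follows that, for disjoint unions $X,Y$ of $\mathcal Q$-blocks,

$$\nu(X)\ge\nu(Y)+\nu/t+n+3\quad\Longrightarrow\quad X\succ Y.\tag{3}$$

For this, match one piece of $X$ against $Y\cap e$, and use (∗) to match the others against $Y\setminus e$.

Next we show that $\nu\to\infty$ as $m\to\infty$, with $n$ and $t$ fixed. At least $m-2t$ of the sets $R_i$ are disjoint from $e$, and each of these is $\succ c_1$. If $R\succeq R'$ are two of them, then $R\succeq c_j$ for all $j\le2t$. To see this, apply Lemma 3(d) to whichever of the sequences $R,c_1,\dots,c_j$ and $R,R',c_1,\dots,c_j$ has an odd number of steps. So any $4t$ of these sets have a large union. Thus $\bar e$ contains $L=\lfloor(m-2t)/4t\rfloor$ disjoint large sets.

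By (2), $\bar e$ is a disjoint union of $M\le2\nu+n+1$ small sets. Suppose $L\ge2M+2$. Split $\bar e$ into $H$ and $H'$, each containing $M+1$ of the large sets. Each of $H,H'$ is a disjoint union of $M$ small sets, so (∗) gives both $H\succ H'$ and $H'\succ H$. Therefore $L<2M+2$, and $\nu\to\infty$.

Given $\varepsilon>0$, choose $t$ and then $m$ so that $1/t+(n+3)/\nu<\varepsilon$. Put mass $\nu(X)/\nu$ on one point of each $X\in\mathcal Q$. By (3), the resulting probability satisfies

$$P(x)\le\varepsilon\quad\text{for every }\mathcal Q\text{-measurable bet }x\preceq0 .$$

As $\mathcal Q$ and $\varepsilon$ vary, these conditions define closed sets with the finite intersection property in the compact space of finitely additive probabilities on $\mathcal A$. A common point $P$ has $P(x)\le0$ whenever $x\preceq0$. This gives both implications in (1).

Finally, each block $u$ in Lemma 7 has $P(u)\le P(R_i)$ for at least $m-1$ indices $i$. So $P(u)\le1/(m-1)$, and $P$ is fine. ∎

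**Lemma 9.** *Let $P$ and $Q$ be finitely additive probabilities, with $P$ fine. If $Q(X)\le\frac12$ whenever $P(X)<\frac12$, then $P=Q$.*

*Proof.* Otherwise there are $C$ and $r$ with $P(C)<r<Q(C)$. Take a partition refining $\{C,\bar C\}$ whose blocks have $P$-probability at most $\delta$. Form a random set $X$ by choosing blocks independently, with probability $1-r/2$ inside $C$ and $(1-r)/2$ outside.

The variable $P(X)$ has mean $(1-r+P(C))/2<\frac12$ and variance at most $\delta$. So $P(X)<\frac12$ with probability tending to one as $\delta\to0$. The mean of $Q(X)$ is then at most $\frac12+o(1)$. But it equals $(1-r+Q(C))/2>\frac12$. ∎

*Proof of Theorem 5.* Lemmas 6–8 give a fine $P$ satisfying (1). Suppose $Q$ also satisfies (1). If $P(X)<\frac12$, then $X$ is disbelieved, so $Q(X)\le\frac12$. By Lemma 9, $Q=P$.

Now let $P(A)>0$. The probability $P(\cdot\mid A)$ is fine, and $Q(C)=P(A\rhd C)$ is a finitely additive probability. If $P(C\mid A)<\frac12$, then $C$ is disbelieved given $A$. By (r), $A\rhd C$ is disbelieved, so $Q(C)\le\frac12$. Lemma 9 gives $Q=P(\cdot\mid A)$. ∎

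### The Scope of the Theorem

Some hypothesis like the lottery is needed.

**Example 10.** Let $\Omega=\{a,b,c\}$. A bet is positive if its values have positive sum, or if it is one of $a-b$, $b-c$, $c-a$. Of two positive bets with disjoint supports, one is a single world and the other has non-negative sum, so (st) holds. For each two-element set $A$, let $f(A,\cdot)$ send the remaining world to the likelier member of $A$. This is a Ramsey space with a $1$-lottery. Only the uniform probability satisfies (1), and it gives $\{a,b\}\rhd\{a\}$ probability $\frac23$ instead of $\frac12$.

Hájek [9] and Hall [10] showed that Stalnaker's Thesis has no non-trivial finite or countable models. When the weight is spread out enough, the obstruction already appears at even odds. Recall that a cell of an epistemic weight model [6] is a countable set with summable positive weights, and that belief there means conditional probability above one half.

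**Corollary 11.** *Suppose that any six worlds in a cell of an epistemic weight model carry less than half of its weight. Then no selection function on the subsets of that cell satisfies* (r).

*Proof.* Split off finitely many worlds as singletons, including the six heaviest, until the rest weighs no more than the sixth heaviest world. This is a $6$-lottery. The normalised weight satisfies (1) and is not fine. So (r) would contradict Theorem 5. ∎

Stalnaker's own selection functions obey a further constraint:

- **(s)** If $A\subseteq D$ and $f(D,w)\in A$, then $f(A,w)=f(D,w)$.

**Corollary 12.** *A Ramsey space satisfying* (s) *has no $6$-lottery.*

*Proof.* Otherwise take $P$ from Theorem 5; we can then run Stalnaker's triviality argument [20]. Since $P$ is fine, there are $C\subseteq A$ such that $C$, $A\setminus C$ and $\bar A$ all have positive probability. Put $D=A\cup(A\rhd C)$.

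By (s), $f(D,w)\in C$ implies $w\in A\rhd C\subseteq D$. Hence $D\rhd C=C$, and the Thesis gives $P(D)=1$. But $\bar D=\bar A\cap(A\rhd\bar C)$ has probability $P(A\setminus C)\,(1/P(A)-1)>0$. ∎

## 4 Exact Representation and a Complete Calculus

Theorem 5 leaves open what the agent does with bets of expected value zero. Three axioms settle this, and make the lottery hypothesis unnecessary.

For $D\ne\emptyset,\Omega$ and $C\subseteq\bar D$, put

$$\langle D\rangle C=D\cap(\bar D\rhd C).$$

Read this as "$D$, and otherwise it would have been $C$". The operation extends additively to bets that vanish on $D$. The axioms are:

- **(h)** If $D\neq\emptyset,\Omega$ and the bet $x$ vanishes on $D$, then $\langle D\rangle x$ has the sign of $x$.
- **(vn)** If $D,E,C$ are pairwise disjoint and non-empty, then $\langle D\rangle\langle E\rangle C\approx\langle E\rangle\langle D\rangle C$.
- **(pr)** If $D,E,C,C'$ are pairwise disjoint and non-empty, $D\succ E$ and $C\succ C'$, then $\langle D\rangle C+\langle E\rangle C'\succ\langle D\rangle C'+\langle E\rangle C$.

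Condition (h) is the Ramsey test in hindsight. On learning that $A$ is false, the agent compares conditionals with antecedent $A$ as she previously compared their consequents given $A$. It implies (r): if $A\ne\emptyset,\Omega$ and $x$ is the bet on $C$ given $A$, then $x+\langle\bar A\rangle x$ is the bet on $A\rhd C$.

Condition (vn) is the symmetry between heads-tails and tails-heads behind von Neumann's fair coin [14], which is also discussed in [6]. Condition (pr) says that matching the likelier with the likelier beats mismatching them.

**Theorem 13.** *A belief space satisfies* (h), (vn) *and* (pr) *iff there are an ordered field $F$ and a finitely additive $P:\mathcal A\to F$ with $P(\Omega)=1$ such that:*

1. *$x\succ0$ iff $P(x)>0$, for every bet $x$;*
2. *$P(A)\,P(A\rhd C)=P(A\cap C)$, for all $A\ne\emptyset$ and all $C$.*

*Proof.* See Appendix A. ∎

We now return to a finite set of agents $a$, each with her own conditional. The language is

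$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid B_a(\phi,\phi)\mid(\phi\rhd_a\phi).$$

As in [6], $B_a(\phi,\psi)$ means that $a$ believes $\psi$ given $\phi$. We use these abbreviations:

- $K_a\phi$ for $\neg B_a(\neg\phi,\top)$, and $\check K_a\phi$ for $\neg K_a\neg\phi$;
- $\phi\succ_a\psi$ for $B_a(\phi\leftrightarrow\neg\psi,\phi)$;
- $\langle\delta\rangle_a\gamma$ for $\delta\wedge(\neg\delta\rhd_a\gamma)$;
- $\mathrm{Alt}_a(\phi_1,\dots,\phi_n)$ for the conjunction of all $\check K_a\phi_i$ and all $K_a\neg(\phi_i\wedge\phi_j)$ with $i<j$.

**Definition 14.** A *probabilistic selection model* has a non-empty set $W$, a field $\mathcal A$ on $W$, a valuation in $\mathcal A$, and an equivalence relation for each agent. Each equivalence class $\Omega$ of each agent carries, on the trace of $\mathcal A$:

- a real finitely additive probability $P$ that is positive on non-empty sets;
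- a selection function $f$ satisfying (f) and $P(A\rhd C)=P(C\mid A)$.

Let $\Omega$ be the $a$-class of $w$, and write $[\phi]$ for the set of $\phi$-worlds in $\Omega$. Then

$$w\vDash B_a(\phi,\psi)\iff P[\phi\wedge\psi]>P[\phi\wedge\neg\psi],$$

$$w\vDash\phi\rhd_a\psi\iff[\phi]=\emptyset\ \text{ or }\ f([\phi],w)\in[\psi].$$

We require $\mathcal A$ to be closed under these operations.

**Figure 1: The calculus CNR.** Each scheme is taken for each agent, with subscripts omitted. The rules are modus ponens and necessitation for $K$.

| Name | Scheme |
|---|---|
| Taut | propositional tautologies |
| Dist-K | $K(\phi\to\psi)\to(K\phi\to K\psi)$ |
| T | $K\phi\to\phi$ |
| 5B | $B(\phi,\psi)\to KB(\phi,\psi)$ |
| 4B | $\neg B(\phi,\psi)\to K\neg B(\phi,\psi)$ |
| D | $B(\phi,\psi)\to\neg B(\phi,\neg\psi)$ |
| EC | $K(\phi\leftrightarrow\psi)\wedge B(\phi,\chi)\to B(\psi,\chi)$ |
| M | $K(\phi\to\psi)\wedge B(\chi,\phi)\to B(\chi,\psi)$ |
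| C | $B(\phi,\psi)\to B(\phi,\phi\wedge\psi)$ |
| ST1 | $\neg B(\phi\wedge\chi,\psi)\wedge\neg B(\phi\wedge\neg\chi,\psi)\to\neg B(\phi,\psi)$ |
| ST2 | $B(\phi\wedge\chi,\psi)\wedge\neg B(\phi\wedge\neg\chi,\neg\psi)\to B(\phi,\psi)$ |
| Sel1 | $\phi\rhd\phi$ |
| Sel2 | $(\phi\rhd(\psi\to\chi))\wedge(\phi\rhd\psi)\to(\phi\rhd\chi)$ |
| Sel3 | $K\psi\to(\phi\rhd\psi)$ |
| Sel4 | $\check K\phi\to((\phi\rhd\neg\psi)\leftrightarrow\neg(\phi\rhd\psi))$ |
| Sel5 | $\phi\to((\phi\rhd\psi)\leftrightarrow\psi)$ |
| Sel6 | $K(\phi\leftrightarrow\chi)\wedge(\phi\rhd\psi)\to(\chi\rhd\psi)$ |
| H | $\check K\phi\wedge\check K\neg\phi\to\big(B(\phi\wedge\chi,\psi)\leftrightarrow B(\neg\phi\wedge(\phi\rhd\chi),\ \phi\rhd\psi)\big)$ |
| VN | $\mathrm{Alt}(\delta,\epsilon,\gamma)\to\neg(\langle\delta\rangle\langle\epsilon\rangle\gamma\succ\langle\epsilon\rangle\langle\delta\rangle\gamma)$ |
| PR | $\mathrm{Alt}(\delta,\epsilon,\gamma,\gamma')\wedge(\delta\succ\epsilon)\wedge(\gamma\succ\gamma')\to\big((\langle\delta\rangle\gamma\vee\langle\epsilon\rangle\gamma')\succ(\langle\delta\rangle\gamma'\vee\langle\epsilon\rangle\gamma)\big)$ |

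The first nine schemes come from CN. Its remaining axiom, strong commitment, follows from Sure Thing.

**Theorem 15.** *CNR is sound and complete for probabilistic selection models, and it is decidable. A formula without conditionals is a theorem of CNR iff it is valid in all epistemic weight models.*

*Proof.* See Appendix B. ∎

In particular, CNR proves every instance of the infinite cancellation scheme (A4) of [6].

## 5 Conclusions and Future Work

Section 3 showed that Sure Thing, the Ramsey test and one $6$-lottery force a unique probability, and force Stalnaker's Thesis for it. Section 4 showed that finitely many qualitative schemes capture exactly what probability and the Thesis imply in our language.

Savage [15] and Koopman [11] derive probability from an ordering together with an assumed supply of fine partitions. Lemma 8 adapts Savage's counting of nearly equal pieces. What is new is that the partitions are derived and no ordering is needed. The closest representation theorem with conditionals that we know is Bradley's [2]. It obtains the conditional probability formula from a preference ordering in the Bolker–Jeffrey framework, whereas we start from even-odds bets alone.

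Work on the Thesis usually starts from a given probability. This is so for the triviality results of Lewis [13], Stalnaker [20], Hájek [9] and Hall [10], and for the models of van Fraassen [7], Bacon [1] and Dorr and Mandelkern [5]. Lemmas 6 and 7 turn the insight of Hájek and Hall, that the Thesis needs many propositions, into a source of those propositions. Condition (h) is a comparative relative of Skyrms's account of counterfactuals by prior probabilities [17].

Cancellation axioms go back to Kraft, Pratt and Seidenberg [12] and Scott [16]. Comparative probability alone has no finite axiomatisation [8], and neither does the logic of measurable majorities [4]. The known remedies include explicit addition (see [8]) and a polarisation rule with a fresh letter [3]. Lemma 16 below uses the polarisation idea of [12], with the required equally likely cases built from conditionals.

Several questions remain. We do not know whether six is optimal in Theorem 5, or whether (vn) and (pr) can be weakened in Theorem 13. Our theorems also require a conditional for every antecedent, and by Corollary 12 this conditional cannot in general obey (s). It would be useful to know what survives when (s) is kept and antecedents are restricted. Finally, we have not added public announcements to CNR. Lewis's results [13] indicate that an announcement must change the selection function as well as the neighbourhoods.

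## Appendix A: Proof of Theorem 13

Suppose first that $P$ is as in the theorem, and put $o(D)=P(D)/P(\bar D)$. The Thesis gives $P(\langle D\rangle C)=o(D)P(C)$. Also

$$o(D)-o(E)=\frac{P(D)-P(E)}{P(\bar D)P(\bar E)}.\tag{4}$$

Conditions (h), (vn) and (pr) follow.

Now assume those three conditions. If $\mathcal A=\{\emptyset,\Omega\}$ there is nothing to prove. If $\mathcal A=\{\emptyset,X,\bar X,\Omega\}$ has four elements, take $P(X)=\frac23$, $\frac12$ or $\frac13$ according to the sign of $X-\bar X$. The Thesis is then automatic.

So suppose $\Omega$ has a partition into three blocks. Then $\mathcal A$ is atomless. For if $D$ were an atom, $\bar D$ would contain two disjoint non-empty sets, and by (h) their images under $\langle D\rangle$ would be disjoint non-empty subsets of $D$.

Let $V$ be the group of integer combinations of sets. The operation $\langle D\rangle$ extends additively to those $g\in V$ that vanish on $D$. It preserves disjointness of supports, and $\langle D\rangle\bar D=D$.

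Call a finite family of sets and functions *confined* if their supports do not cover $\Omega$. By atomlessness, a confined family can be enlarged by any finite number of non-empty sets, disjoint from it and from each other, while remaining confined.

### Cancellation and Rearrangement

**Lemma 16.** *If $x_1,\dots,x_m\succeq0$ are confined bets with sum $0$, they are all tied.*

*Proof.* Choose pairwise disjoint non-empty *markers* $D,E,F$ outside the supports, keeping the family confined. Put

$$\alpha=\langle F\rangle\langle D\rangle\langle E\rangle,\qquad\beta=\langle F\rangle\langle E\rangle\langle D\rangle .$$

These maps apply to functions vanishing on $D+E$. Their values are supported in the disjoint subsets $\langle F\rangle D$ and $\langle F\rangle E$ of $F$. Hence distinct products of $r$ factors $\alpha,\beta$ have values with disjoint supports. By (h), each product preserves the signs of bets.

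Let $C$ be disjoint from $D+E$. If two products $w,w'$ differ in one factor, then $wC\approx w'C$ by (vn) and (h). By Lemma 3(d), the same holds if they differ in an odd number of factors.

For large $r$, choose distinct products $w_1,\dots,w_m$ with an even number of factors $\beta$, and distinct products $w'_1,\dots,w'_m$ with an odd number. Consider the bet

$$z=\sum_i(w_ix_i+w'_ix_i).$$

If some $x_i\succ0$, then $z\succ0$ by (st).

On each block $C$ of the partition generated by the $x_i$, equally many of them take the values $1$ and $-1$. Pair off these indices. A pair $(i,j)$ contributes $(w_iC-w'_jC)+(w'_iC-w_jC)$ to $z$. So $z$ is a sum of tied bets with disjoint supports, and $z\approx0$ by (st). Thus no $x_i\succ0$. ∎

Consequently, within a confined family, a bet that is a sum of bets $\succeq0$ is $\succeq0$, and it is $\succ0$ if some summand is. In particular, $\approx$ is transitive on confined sets.

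A *word* is a sequence $D_1\dots D_\ell$ of sets other than $\emptyset$ and $\Omega$, called its letters. It acts as $\langle D_1\rangle\cdots\langle D_\ell\rangle$. It is *legal for* $C$ if neighbouring letters are disjoint and $D_\ell\cap C=\emptyset$.

**Lemma 17.** *Let $w'$ be a rearrangement of $w$, and let both be legal for $C$. Suppose that any two letters are equal or disjoint, and that the letters and $C$ are confined. Then $wC\approx w'C$.*

*Proof.* We may assume $C\ne\emptyset$. By (vn) and (h), exchanging two neighbouring letters gives a tied result, provided both words are legal.

Choose pairwise disjoint non-empty $F_0,\dots,F_\ell$ outside the letters and $C$, keeping the family confined. By (h), we may prefix $F_0\dots F_\ell$ to both words. Legal exchanges then bring each word to the form $F_0D_1F_1\dots D_\ell F_\ell$, by moving $F_\ell$ first, then $F_{\ell-1}$, and so on.

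In this form, consecutive distinct letters can be interchanged by three legal exchanges:

$$D_iF_iD_{i+1}\ \to\ D_iD_{i+1}F_i\ \to\ D_{i+1}D_iF_i\ \to\ D_{i+1}F_iD_i .$$

These moves produce every rearrangement. Transitivity of $\approx$ finishes the proof. ∎

**Lemma 18.** *Every $g\in V$ with support other than $\Omega$ can be given a sign $\operatorname{sgn}g$ such that:*

1. *bets keep their signs, and $\operatorname{sgn}(-g)=-\operatorname{sgn}g$;*
2. *a sum of confined non-negative functions is non-negative, and is positive if some summand is;*
3. *$\operatorname{sgn}\langle D'\rangle g=\operatorname{sgn}g$ if $g$ vanishes on $D'$ and $g,D'$ are confined.*

*Proof.* Fix markers $D,E,F$ as in Lemma 16. For the moment consider only functions and sets that avoid them and are confined together with them.

Write $g=\sum x_i$, with bets $x_i$ supported within the support of $g$. Choose distinct products $w_i$ of $r$ factors $\alpha,\beta$, and form the bet $\hat g=\sum w_ix_i$. By Lemma 17, $\hat g-\alpha^rg$ is a sum of tied bets supported in $F$. By Lemma 16, the sign of $\hat g$ is therefore independent of the $x_i$ and $w_i$. It is independent of $r$, because $\alpha\hat g$ is an admissible choice for $r+1$. Call this sign $\operatorname{sgn}g$.

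Property 1 follows from (h). For property 2, note that $\widehat{g+g'}$ and $\hat g+\hat g'$ differ by a sum of tied bets in $F$, and use Lemma 16. For property 3, Lemma 17 shows that $\sum w_i\langle D'\rangle x_i$ and $\langle D'\rangle\hat g$ differ by a sum of tied bets in $F+D'$. Now use Lemma 16 and (h).

It remains to show that the markers do not matter. Take a second triple, disjoint from the first and confined together with it and $g$. The bet formed from the second triple differs from $(\alpha')^rg$ by a sum of tied bets. Properties 1–3 for the first triple show that this bet has sign $\operatorname{sgn}g$.

For two arbitrary triples, choose disjoint non-empty sets in the regions that they respectively leave uncovered together with $g$. Choose a further triple properly inside each of these sets. The previous case applies at each of the three steps linking the original triples. Since markers can be chosen outside any confined family, properties 1–3 hold in general. ∎

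For confined $g,g'$ we write $g\approx g'$ if $\operatorname{sgn}(g-g')=0$. By additivity, Lemma 17 holds for functions in place of $C$.

### Constructing the Values

**Lemma 19.** *Let $\Pi=\{a_1,\dots,a_n\}$ be a partition with $n\ge8$. There are a commutative ring $K$, with a total order compatible with addition, and an additive map $P$ from unions of blocks to $K$, such that $P(\Omega)=1$ and:*

1. *for $X\ne\emptyset$, $P(X)$ is invertible and multiplication by it preserves signs;*
2. *$P(x)$ has the sign of $x$, for each $\Pi$-measurable bet $x$ vanishing on two blocks;*
3. *$P(\bar D)P(\langle D\rangle C)=P(D)P(C)$, whenever $D\neq\emptyset$, $C\subseteq\bar D$ and $\langle D\rangle C$ are unions of blocks and $\bar D$ contains at least three blocks.*

*Proof.* Write $\mu_i=\langle a_i\rangle$. We define additive maps $T_0,\dots,T_n:V\to V$ block by block. On functions supported in $a_j$, let $T_i$ be a fixed word, legal for $a_j$, with letters $a_1,a_2,a_3,a_i$. For $T_0$ the letters are just $a_1,a_2,a_3$. Such words exist even when a letter is repeated: if $\{i,k,l\}=\{1,2,3\}$, one of $a_ia_ka_ia_l$ and $a_ia_la_ia_k$ is legal for $a_j$.

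Apply Lemma 17 on each block and add the results. This gives

$$T_iT_jg\approx T_jT_ig,\qquad\text{and}\qquad T_ig\approx T_0\mu_ig\ \text{ if }g\text{ vanishes on }a_i.\tag{5}$$

Suppose $g$ vanishes on $a_k$ and on another block, and choose $m\notin\{1,2,3,i,k\}$. In the same way,

$$\mu_k\mu_mT_ig\approx T_i\mu_m\mu_kg .$$

Each use of Lemma 17 here involves at most seven blocks, so confinement holds. On the right, $T_i$ acts as a single word. Lemma 18(3) now gives

$$\operatorname{sgn}T_ig=\operatorname{sgn}g\quad\text{if }g\text{ vanishes on two blocks.}\tag{6}$$

Order $V$ by $\operatorname{sgn}T_0g$, and factor out the functions of sign zero. All $T_0g$ are supported in $a_1+a_2+a_3$, so we obtain an ordered abelian group $G$. By (6), functions vanishing on two blocks keep their signs in $G$. By (5) and (6),

$$\operatorname{sgn}T_0T_ig=\operatorname{sgn}T_iT_0g=\operatorname{sgn}T_0g .$$

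Thus the $T_i$ induce commuting, sign-preserving endomorphisms of $G$.

Let $\Lambda$ be the ring they generate, and $S$ the set of its sign-preserving members. This set is closed under sums and products. The localisation $S^{-1}G$ is an ordered group containing $G$, where $g/s$ has the sign of $g$. Put

$$t_i=T_i/T_0,\qquad p_i=T_i/(T_0+T_i)=t_i/(1+t_i).$$

By (5), $\mu_ig=t_ig$ in this group whenever $g$ vanishes on $a_i$. In particular $a_i=\mu_i(\Omega-a_i)=t_i(\Omega-a_i)$, so $a_i=p_i\Omega$.

Let $K$ be $S^{-1}\Lambda$ modulo the annihilator of $\Omega$, and give $\lambda\in K$ the sign of $\lambda\Omega$. Put $P(X)=\sum_{a_i\subseteq X}p_i$. Then $P(X)\Omega=X$, which gives $P(\Omega)=1$ and property 2. For $X\ne\emptyset$, $P(X)$ is a quotient of members of $S$, which gives property 1.

For property 3, take distinct blocks $a_i,a_j\subseteq\bar D$, and put

$$g=\mu_ja_i+\mu_i\mu_ja_i-\mu_ia_j-\mu_j\mu_ia_j .$$

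In $S^{-1}G$ this equals $t_j(1+t_i)a_i-t_i(1+t_j)a_j=0$. So $\operatorname{sgn}g=0$. The family $D,a_i,a_j$ is confined, so $\operatorname{sgn}\langle D\rangle g=0$.

By Lemma 17, we may move $\langle D\rangle$ past $\mu_i$ and $\mu_j$ in each term. Each resulting difference vanishes on two blocks, so it is zero in $G$. Hence

$$t_j(1+t_i)\langle D\rangle a_i=t_i(1+t_j)\langle D\rangle a_j,\qquad\text{that is,}\qquad p_j\langle D\rangle a_i=p_i\langle D\rangle a_j .$$

The last equation is trivial for $i=j$. Summing over $a_i\subseteq C$ and $a_j\subseteq\bar D$ gives $P(\bar D)\langle D\rangle C=P(C)D$. This is property 3. ∎

Take an ultraproduct of these rings over the partitions with at least eight blocks. Use an ultrafilter that contains, for each partition, the set of its refinements. We obtain a commutative ring $K$ with an additive total order, and a finitely additive $P:\mathcal A\to K$ with $P(\Omega)=1$.

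By atomlessness, each non-empty set contains three blocks of every sufficiently fine partition. So property 1 holds for all non-empty sets, and property 2 holds for all bets with support other than $\Omega$. Property 3 becomes

$$P(\langle D\rangle C)=o(D)P(C),\qquad o(D)=P(D)/P(\bar D).\tag{7}$$

For $A\neq\emptyset,\Omega$ we have $A\rhd C=(A\cap C)+\langle\bar A\rangle(A\cap C)$, so (7) yields the Thesis. For $A=\Omega$ it is trivial.

Next consider a bet with full support. For $\pm\Omega$ the sign is clearly right. Otherwise let $x=A-\bar A$, and split $A$ into non-empty $C_1$ and $C_2$. Then $x$ is the sum of the two bets $C_i-\langle\bar A\rangle C_i$, whose supports are disjoint and differ from $\Omega$. By (7), their values are $P(x)P(C_i)/P(A)$. So both have the sign of $P(x)$, and by (st) so does $x$.

It remains to obtain a field. Only this step uses (pr). Let $K_0$ be the subring generated by the values of $P$. Let $U$ be the multiplicative group generated by the $P(X)$ with $X\neq\emptyset$; its members preserve signs. Take positive $\lambda,\lambda'\in K_0$. We show that $\lambda\lambda'>0$.

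Choose a partition $a_1,\dots,a_n$, with $n\ge3$, such that $\lambda$ and $\lambda'$ are integer polynomials in the $P(a_i)$. Put $o_i=o(a_i)$. Then $P(a_i)=o_i/(1+o_i)$ and $1+o_i\in U$. After multiplication by a member of $U$, each of $\lambda,\lambda'$ is therefore a difference of two non-empty sums of monomials in the $o_i$.

Any finite list of monomials can be realised by pairwise disjoint sets, up to a common factor in $U$. To see this, start with enough disjoint subsets of $a_1$ that have equal value. These are obtained by applying to $a_1$ the products of a fixed number of factors $\mu_1\mu_2\mu_3$ and $\mu_1\mu_3\mu_2$.

Given disjoint subsets of one block $a_k$, choose $l\notin\{k,i\}$ and $m\notin\{l,i\}$. Apply $\mu_m\mu_i\mu_l$ to one of the sets, and $\mu_m\mu_l$ to the others. The results are disjoint subsets of $a_m$. By (7), the chosen set has gained a factor $o_i$ relative to the others. Repeating this step realises the list.

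Taking unions, we find pairwise disjoint non-empty $D,E,C,C'$ and $u\in U$ with

$$P(D)-P(E)=u\lambda,\qquad P(C)-P(C')=u\lambda'.$$

Thus $D\succ E$ and $C\succ C'$. By (pr) and (7), $(o(D)-o(E))(P(C)-P(C'))>0$. By (4), this element is $\lambda\lambda'$ times a member of $U$. So $\lambda\lambda'>0$.

Hence $K_0$ is an ordered integral domain, and its field of fractions is the required $F$. ∎

## Appendix B: Proof of Theorem 15

For soundness, H, VN and PR follow from the easy direction of Theorem 13. The other schemes are immediate from Definition 14.

**Canonical cells.** Fix an agent and a maximal consistent set $\Gamma$. By Dist-K, T, 5B and 4B, the operator $K$ is S5. Let $\Omega$ consist of the maximal consistent sets that contain every $\psi$ with $K\psi\in\Gamma$, and put $[\psi]=\{\Delta\in\Omega\mid\psi\in\Delta\}$. Then $\Gamma\in\Omega$, and $[\psi]=\Omega$ iff $K\psi\in\Gamma$. All members of $\Omega$ agree on this agent's belief formulas. The sets $[\psi]$ form a field.

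Declare $[\psi]$ believed given $[\phi]$ iff $B(\phi,\psi)\in\Gamma$. This is well defined by EC, M and C. Condition (d) follows from D, and (st) from ST1 and ST2. Condition (n) follows from the definition of $K$, with EC, C and M.

For $[\phi]\ne\emptyset$ put

$$f([\phi],\Delta)=\{\psi\mid\phi\rhd\psi\in\Delta\}.$$

By Sel1–Sel4 this set is a member of $[\phi]$. By Sel6 it depends only on $[\phi]$, and by Sel5 it equals $\Delta$ when $\Delta\in[\phi]$. Also $[\phi]\rhd[\psi]=[\phi\rhd\psi]$. If $[\phi]=\emptyset$, then Sel1–Sel3 give $[\phi\rhd\psi]=\Omega$.

We thus have a belief space. By H, VN and PR, it satisfies the hypotheses of Theorem 13.

**Real weights.** Let $\phi_0$ be consistent, and let $\Sigma$ be its set of subformulas. A *type* is the intersection of $\Sigma$ with a maximal consistent set. For each agent $a$ and each type $\tau$, choose a canonical $a$-cell $\Omega_{a,\tau}$ with a member of type $\tau$.

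In that cell, let $\mathcal A_0$ be the finite field generated by the $[\psi]$ with $\psi\in\Sigma$. Let $\mathcal A_1$ be generated by $\mathcal A_0$ and the sets $A\rhd C$, for $A,C\in\mathcal A_0$ with $A\neq\emptyset$. We ask for a probability on $\mathcal A_1$ that:

- is positive on atoms;
- gives every $\mathcal A_0$-measurable bet its sign;
- satisfies the Thesis for $A,C\in\mathcal A_0$.

This is a finite system of polynomial equations and inequalities with integer coefficients. By Theorem 13 it has a solution in an ordered field, hence in a real closed field. By Tarski's theorem that all real closed fields are elementarily equivalent, it has a solution $P$ in the real algebraic numbers.

**An interval model.** Let $W=[0,1)$, with the field of Example 2. Divide $W$ into intervals $I_\sigma$, one for each type $\sigma$. Make a letter true on $I_\sigma$ iff it belongs to $\sigma$.

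For each agent $a$, subdivide $I_\sigma$ into intervals $J_{\tau,b}$. There is one for each pair consisting of a type $\tau$ and an atom $b$ of the field $\mathcal A_1$ of $\Omega_{a,\tau}$ whose members have type $\sigma$. At least one such pair exists, with $\tau=\sigma$. All endpoints are chosen rational.

The $a$-classes are the sets $W_\tau=\bigcup_bJ_{\tau,b}$. On $W_\tau$, spread the mass $P(b)$ uniformly over $J_{\tau,b}$. For $X\in\mathcal A_1$, write $X^*$ for the corresponding union of intervals.

Between any two non-empty measurable subsets of $W_\tau$ there is an increasing, piecewise affine bijection that multiplies probability by a constant. It is obtained by matching their normalised distribution functions. We use these bijections to define $f$ off the antecedent.

Let $A\in\mathcal A_0$ be non-empty and proper. For each atom $c\subseteq A$ of $\mathcal A_0$, let $f(A^*,\cdot)$ map $(\langle\bar A\rangle c)^*$ onto $c^*$. These domains partition $W_\tau\setminus A^*$. By the Thesis equations for $\mathcal A_0$, each of the maps multiplies probability by $P(A)/P(\bar A)$. So the Thesis holds for $A^*$ and every measurable consequent. Moreover,

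$$A^*\rhd C^*=(A\rhd C)^*\quad\text{for }C\in\mathcal A_0.\tag{8}$$

For every other non-empty proper antecedent, map its complement in $W_\tau$ onto it by a single such bijection. The Thesis again holds. There are finitely many classes and all maps are piecewise affine, so the field is closed under the operations. We have a probabilistic selection model.

By induction, each $\psi\in\Sigma$ is true exactly on the intervals $I_\sigma$ with $\psi\in\sigma$. In the induction step, the truth set of an immediate subformula $\chi$ meets $W_\tau$ in $[\chi]^*$. The belief case follows because $\mathcal A_0$-measurable bets keep their signs. The conditional case follows from (8), or trivially if the antecedent is empty or the whole class. Some type contains $\phi_0$, so $\phi_0$ is satisfied. This proves completeness.

**Decidability.** A model of the above form is specified by finitely many algebraic numbers and finite combinatorial data, and the conditions on these data are decidable. Truth sets in it are computable finite unions of intervals with algebraic endpoints. So the non-theorems are recursively enumerable. The theorems are too, and CNR is decidable.

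**Formulas without conditionals.** Suppose such a formula is satisfied in an epistemic weight model. Repeat the interval construction with its worlds, cells and normalised weights in place of the canonical ones. Take $\mathcal A_1=\mathcal A_0$, and use a single bijection for every non-empty proper antecedent. The formula is satisfied in the resulting model, so it is consistent.

Conversely, suppose the formula is consistent, and take its interval model. Collapse to one world each non-empty intersection of an $I_\sigma$ with one class for each agent. Give this world, for each agent, the probability of that intersection. The result is a finite model that preserves truth for $\Sigma$. The weights are constrained only by finitely many linear equations and strict inequalities with integer coefficients, so they can be taken positive and rational. This is an epistemic weight model satisfying the formula. ∎
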